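# Worst-Case Optimal Active Object Localization Under Occlusion and Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to an absolute constant, the worst-case number of sensor calls needed to localize an object in the model of Andreopoulos and Tsotsos (2013). Their main theorem needs a noise rate that vanishes with the problem size, and its algorithm makes at least of order $|T|^6/\epsilon^3$ calls on a map of $|T|$ cells. Suppose that the object's templates are given, that each present feature is visible from more than an $\epsilon_0$ fraction of the views, that instances match with a relative margin $c$, and that labels are flipped independently with probability at most $\eta_0<1/2$. We achieve error $\epsilon$ with confidence $1-\delta$, for every such scene and every target map distribution, using

$$O\left(\frac{H|T|}{c^2}\left(\frac1{\epsilon_0}+\frac1{(1-2\eta_0)^2}\right)\log\frac{\min\{|T|,1/\epsilon\}}{\delta}\right)$$

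calls. Here $H$ is the sum of the reciprocal tolerances of the template placements in one cell. With the other parameters fixed, the cost is linear in $|T|$. It does not depend on the number of features or on any VC-dimension. For $\delta\le1/16$ we prove a matching lower bound whenever the placements use disjoint sets of lightly weighted features and the sensor has enough views. If the noise is bounded only on average over the views, the sum in parentheses becomes a product in both bounds.

**Keywords** Active vision · Object localization · PAC learning · Noisy queries · Lower bounds

## 1 Introduction

An observer searching for an object must decide where to look and how long to keep looking. Three things make a single look unreliable:

- *Occlusion:* a feature may be hidden from the chosen view.
- *Noise:* a visible feature may be misreported.
- *Camouflage:* an instance may differ from its template, and the background may resemble it.

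The case for letting the observer control its sensor was made by Bajcsy (1985) and Aloimonos et al. (1988). Tsotsos (1992) analyzed the complexity of active search, and Karasev et al. (2012) related its risk to the amount of control available. Andreopoulos and Tsotsos (2013), henceforth AT, combined the three difficulties in one PAC model. Their main result, Theorem 3, states that localization is efficiently learnable with a purposive sensor.

That theorem has demanding hypotheses. The noise rate must be so small that, most of the time, no label is wrong during the whole inspection of a cell. The object detectors must have error $O(1/|T|)$. The scene must have polynomial VC-dimension and, if there is occlusion, polynomially many features per cell. No lower bound is given for a purposive sensor. We know of no later improvement of the theorem.

Parts of the problem have been studied in other settings. The OR of $n$ bits can be computed with $\Theta(n\log(1/\delta))$ noisy queries (Feige et al. 1994), and the leading constant is known (Zhu et al. 2023). Kenyon and King (1994) extended the upper bound to formulae of bounded width. Lee and Valiant (2021) found the optimal cost of estimating the fraction of positive coins in a mixture, which corresponds to testing one template at one position without occlusion. Adapting these tools and taking a union bound over the cells gives a cost proportional to $|T|\log(|T|/\delta)$. We regard this as the benchmark to beat.

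We make two main contributions. The first is an algorithm that tolerates any noise rate below $1/2$, needs no bound on the size or VC-dimension of the scene, and replaces the benchmark's $\log(|T|/\delta)$ by $\log(\min\{|T|,1/\epsilon\}/\delta)$. It takes the templates as input and assumes only AT's occlusion and camouflage conditions and a noise bound. The second is a lower bound showing that, for $\delta\le1/16$, this cost is worst-case optimal in all its parameters simultaneously.

Section 2 describes the ideas and their origins. Section 3 defines the model and states the two main theorems. Section 4 treats trained detectors, recognition and passive sampling. Section 5 discusses limitations, and Sect. 6 concludes. Appendices A and B prove the upper and lower bounds.

## 2 Overview

Table 1 compares our upper bound with AT's.

| | AT, Theorem 3 | Theorem 1 |
|---|---|---|
| Feature noise rate | Vanishing | Any $\eta_0<1/2$ |
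| Features per cell | Polynomially many, if there is occlusion | Unrestricted |
| Scene | Random, of polynomial VC-dimension, related to the training scenes | Any scene meeting Assumptions 1 and 2 |
| Object given by | Template weights, tolerances and trained detectors | Templates (for detectors, see Corollary 1) |
| Output | A possibly partial or contradictory conjunction | One label per cell |
| Calls, in terms of map size and error | $\lvert T\rvert^6/\epsilon^3$, up to logarithms | $\lvert T\rvert\log(\min\{\lvert T\rvert,1/\epsilon\}/\delta)$ |

**Table 1** Hypotheses and costs of the two localization theorems

The algorithm never reconstructs the scene. It reads single features, uses the readings to test placements of a template, and combines these tests into a test for one cell. Each stage has constant error. These stages adapt known methods, and we do not claim them as new. The placement test attains the rate of Lee and Valiant (2021) by the randomized telescoping of Rhee and Glynn (2015). The cell test is a noisy OR in the manner of Feige et al. (1994).

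The new step turns cell tests into a map. A map is scored on random partial descriptions of the scene, each of which may mention all the cells. One wrong label can make it reject a correct description, so a small error per cell is not enough. We first *survey* all cells equally. We then *audit* the map: we draw a description and, if the map rejects it, retest one cell responsible for the rejection. Whenever the description was correct, the retested cell is mislabelled. A mislabelled cell is corrected after few further tests, so there can be few such rounds.

Directing repetitions at decisive or disputed bits is in the spirit of Kenyon and King (1994) and Awasthi et al. (2017). The former evaluate a single formula, and the latter receive noisy labels of examples. We must produce one assignment that serves most of an arbitrary distribution of conjunctions, of any width. Returning the map from a random round is the usual online-to-batch device (Helmbold and Warmuth 1995).

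The lower bound plants instances in a random background. It first bounds the information obtained per call, one feature at a time. This decomposition follows an idea of Lee and Valiant (2021), which we extend to occlusion and systematic errors. It then compares scenes that differ by one instance. The resulting logarithmic factor is related to strong direct sum theorems (Blais and Brody 2019) and to lower bounds for noisy queries (Feige et al. 1994; Gu et al. 2026). Both appendices are self-contained apart from textbook inequalities.

## 3 Problem Formalization

Logarithms are natural, and all implied constants are absolute. The parameters $\epsilon,\delta,\epsilon_0,c$ lie in $(0,1/2)$. We take $0\le\eta_0<1/2$ and write $\beta=1-2\eta_0$.

### 3.1 Sensing the Scene

**Definition 1** (Scene and Oracle) Let $F$ be a finite set of features and $V$ a finite set of views. A *scene* consists of a presence function $\mu:F\to\{0,1\}$ and a visibility function $\mu_\alpha:F\times V\to\{0,1\}$. A *call* at the state $(f,v)$ returns $\alpha$ if $\mu_\alpha(f,v)=0$. Otherwise it returns $\mu(f)$, flipped with an unknown probability $\eta(f,v)$, independently of all other calls. A *purposive* algorithm chooses each state using the earlier answers.

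This is the oracle of AT's Definitions 15 and 34, except that their noise rate is the same at all states.

### 3.2 Representing Objects and Target Maps

**Definition 2** (Placements) The cells are $T=\{1,\dots,|T|\}$. Cell $i$ has a finite nonempty set $J_i$ of *placements*. Placement $j$ consists of a distribution $D_j$ with support $F_j\subseteq F$, labels $\theta_j:F_j\to\{0,1\}$, and a tolerance $\tau_j\in(0,1/2)$. Its *mismatch* is

$$\rho_j=P_{f\sim D_j}[\mu(f)\ne\theta_j(f)].$$

The true map $b\in\{0,1\}^{|T|}$ has $b_i=1$ if and only if $\rho_j\le\tau_j$ for some $j\in J_i$. We put

$$H=\max_i\sum_{j\in J_i}\frac1{\tau_j},\qquad M=\sum_i|J_i|.$$

In AT's Definitions 27–31, a placement is one of $k$ templates $t_1,\dots,t_k$, translated to one of $c_2$ positions in a cell. In their notation, $H=c_2\sum_y1/\epsilon(t_y)$.

**Definition 3** (Localization Error) For a map $h\in\{0,1\}^{|T|}$ and $x\in\{0,1,\alpha\}^{|T|}$, let $\bar h(x)=1$ if $x_i\in\{h_i,\alpha\}$ for all $i$, and $\bar h(x)=0$ otherwise. Given a *target map distribution* $D$ on $\{0,1,\alpha\}^{|T|}$, the error of a binary function $\phi$ on this set is

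$$\operatorname{err}(\phi)=P_{x\sim D}[\phi(x)\ne\bar b(x)].$$

Thus $\bar h$ is AT's partial concept, and $\operatorname{err}(\bar h)$ is the error in their Theorem 3.

### 3.3 The Object Localization Problem

**Assumption 1** (Occlusion) Every feature with $\mu(f)=1$ is visible from more than $\epsilon_0|V|$ views.

**Assumption 2** (Camouflage) If $b_i=1$, then $\rho_j\le(1-c)\tau_j$ for some $j\in J_i$.

**Assumption 3** (Noise) One of the following holds, and the algorithm is told which.

- *Pointwise bound:* $\eta(f,v)\le\eta_0$ at every state. In this case put $A=\epsilon_0^{-1}+\beta^{-2}$.
- *Averaged bound:* for each feature visible from some view, the average of $\eta(f,v)$ over its visible views is at most $\eta_0$. In this case put $A=\epsilon_0^{-1}\beta^{-2}$.

AT's Assumptions 3, 4 and 6 imply these three, with the pointwise bound and $c=c_{\rm cam}$. The averaged bound is weaker, since it allows views that give the wrong answer every time. Throughout, let

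$$\lambda=\log\frac{\min\{|T|,1/\epsilon\}}{\delta}.$$

**Theorem 1** (Localization Under Constant Noise) *There is a purposive algorithm with the following properties. It is given $\epsilon,\delta,\epsilon_0,c,\eta_0$, the tolerances $\tau_j$, the labels $\theta_j$, and the ability to sample from $D$ and each $D_j$. For every $D$, and every scene and noise satisfying Assumptions 1–3, it outputs a map $h$ with $\operatorname{err}(\bar h)\le\epsilon$ with probability at least $1-\delta$. On every run it draws $|T|$ samples from $D$ and makes*

$$O\left(\frac{AH|T|\lambda}{c^2}\right)\tag{1}$$

*calls. If $\epsilon\le1/|T|$, then $h=b$ with probability at least $1-\delta$.*

*If sampling and evaluating the labels $\theta_j$ take polynomial time, the running time is polynomial in (1) and the encoding length of a state.*

*Proof* See Appendix A. □

For comparison, the algorithm in AT's Sect. A.3 makes $|T|(m_1+m_2)(m_4+m_5)$ calls. After substituting their values and dropping logarithms, this is

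$$\frac{|T|^6}{\epsilon^3\beta^4}\left(\frac{c_1d_1}{\epsilon_0}+\frac{kc_2d_2}{c\min_j\tau_j}\right),$$

where $c_1$ is the number of features in a cell's search space and $d_1,d_2$ are VC-dimensions. Their proof requires a feature noise rate below $1/(2|T|(m_4+m_5))$.

**Theorem 2** (A Matching Lower Bound) *Let $\delta\le1/16$, and fix either noise bound in Assumption 3. Suppose that:*

1. *the supports $F_j$ of the $M$ placements are pairwise disjoint, and $\sum_{j\in J_i}1/\tau_j=H$ for every cell;*
2. *$D_j(f)\le c^2\tau_j/(24\log(M/\delta))$ for all $j$ and $f$;*
3. *$|V|\ge24A\log(|F|/\delta)$.*

*Then there are a target map distribution $D$ and a distribution over scenes and noise functions satisfying Assumptions 1–3 with the following property. Any purposive algorithm that outputs a function of error at most $\epsilon$ with probability at least $1-\delta$ makes at least*

$$2^{-18}\,\frac{AH|T|\lambda}{c^2}$$

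*calls in expectation. The probability and expectation include the choice of the scene. The algorithm may know both distributions and use unlimited computation. Under the pointwise bound, the noise rate can be taken to be the same at all states.*

*Proof* See Appendix B. □

These conditions can be met in AT's geometry for any number of templates, any tolerances and any grid of translations. Give each template

$$n=\left\lceil\frac{24\log(M/\delta)}{c^2\min_j\tau_j}\right\rceil$$

equally weighted features, all at its centroid, using $kn$ different basis features in total. Distinct placements then have disjoint supports. Polynomially many features and views suffice, so the scene within a cell is a table of polynomial length. Detectors trained independently of the scene being searched can be regarded as part of the algorithm, so Theorem 2 applies to them as well.

## 4 On Detectors, Recognition and Passive Sampling

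Theorem 1 uses the template labels $\theta_j$, whereas AT's algorithm sees them only through trained detectors. In their Sect. A.3, a cell is tested by building a representation from $q=m_4+m_5$ calls and applying a fresh detector. Our method also improves any routine of this kind, and it needs only constant accuracy from the routine.

**Corollary 1** (Black-Box Detectors) *Assume the pointwise noise bound. Suppose each cell $i$ has a randomized routine that makes at most $q\ge1$ calls. Suppose that on the given scene, when its calls are free of label noise, it returns $b_i$ with probability at least $9/10$, independently from run to run. Then the error and confidence guarantees of Theorem 1 can be achieved, without access to the templates, using $O(|T|\lambda)$ runs and*

$$O\left(\beta^{-2}q\log(2q)\,|T|\lambda\right)$$

*noisy calls.*

*Proof* Answer each of the routine's calls by the majority of $\lceil2\beta^{-2}\log(10q)\rceil$ calls at the same state. By Hoeffding's inequality, each answer is wrong with probability at most $1/(10q)$. The simulated routine therefore errs with probability at most $1/5$. Apply Lemma 5. □

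The next result strengthens AT's Theorem 6 when the templates are given.

**Corollary 2** (Recognition) *Under Assumptions 1 and 3, consider $N$ objects with given templates, each satisfying Assumption 2 and having parameter at most $H$. For any sampleable distribution on $\{0,1,\alpha\}^{N|T|}$, their joint map can be found with error $\epsilon$ and confidence $1-\delta$ using*

$$O\left(\frac{AHN|T|}{c^2}\log\frac{\min\{N|T|,1/\epsilon\}}{\delta}\right)$$

*calls.*

*Proof* Apply Theorem 1 with one cell for each pair of an object and an original cell. □

A *passive* call (AT, Definition 35) selects a cell, one of the $c_1$ features in its search space, and a view, all uniformly. It reports them together with the answer. The search space of cell $i$ contains $F_j$ for every $j\in J_i$.

**Theorem 3** (The Cost of Passive Sampling)

*(i) Under Assumptions 1 and 3, and given the templates, $O(|T|c_1\epsilon_0^{-1}\beta^{-2}\log(|T|c_1/\delta))$ passive calls determine $b$ with probability at least $1-\delta$.*

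*(ii) Suppose the search spaces are disjoint and the object is one template, requiring the presence of one feature. A passive algorithm that achieves error $\epsilon$ and confidence $1-\delta$ for all scenes and all $D$ needs a budget of at least $(1-2\delta)|T|c_1$ calls, even without noise or occlusion.*

*Proof* (i) The averaged version of READ in Lemma 2 is valid under both noise bounds and uses only uniformly random views. By Lemma 1(iii), a majority of its runs determines one feature with failure probability at most $\delta/(2|T|c_1)$ from $q=O(\epsilon_0^{-1}\beta^{-2}\log(|T|c_1/\delta))$ calls. We may take $q\ge4\log(2|T|c_1/\delta)$.

Among $2q|T|c_1$ passive calls, a given pair of a cell and a feature receives fewer than $q$ with probability at most $e^{-q/4}$. A union bound shows that all these features are determined with probability at least $1-\delta$. They determine $b$.

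(ii) Let $D$ be concentrated on the zero vector. Compare the empty scene with the scene containing only the feature of one placement. They have different values of $\bar b(0)$, so the two laws of the algorithm's output must have total variation distance at least $1-2\delta$. With $Q$ calls, that feature is sampled with probability at most $Q/(|T|c_1)$, and otherwise the observations coincide. □

Thus the call complexity of passive sampling is polynomial whenever $c_1$ is, as in the efficiency clause of AT's Theorem 3. The separation asserted in their Theorem 4 appears once that restriction is removed. Enlarging the set of basis features makes $c_1$ exponential in their encoding length and leaves (1) unchanged.

## 5 Discussion

Under the pointwise bound, the costs of occlusion and noise add, because a visible view can be reused once it is found. Under the averaged bound they multiply, because a view that is wrong may stay wrong. Theorem 2 shows that both behaviours are intrinsic.

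Our optimality statement concerns the worst case. Overlapping templates, a few heavily weighted features, or a scene class of small VC-dimension may permit a cheaper cell test. Corollary 1 converts such a test into a localization algorithm, but we do not determine the optimal cost for each individual object or each $D$. Like AT, we assume that occlusion is reported correctly. We count calls and do not charge for moving the sensor.

## 6 Conclusions

For an object with given templates, under Assumptions 1–3 and for $\delta\le1/16$, the worst-case cost of purposive localization is $\Theta(AH|T|\lambda/c^2)$ calls. Neither vanishing noise nor a learnable representation of the scene is required. With the other parameters fixed, a constant average number of calls per cell suffices, however large the map.

## Appendix A: Proof of Theorem 1

### A.1 Overview

Fix a scene and noise function satisfying Assumptions 1–3. We construct procedures READ, MATCH and CELL, each with error at most $1/5$, and then assemble the map. Every run of a procedure uses fresh calls and fresh randomness. We use the following standard facts.

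**Lemma 1** *Let $S_n$ be a sum of $n$ independent, identically distributed steps in $\{-1,+1\}$, each equal to $+1$ with probability at most $1/5$. For every integer $a\ge1$:*

*(i) the walk ever reaches $a$ with probability at most $4^{-a}$;*

*(ii) its expected time to reach $-a$ is at most $5a/3$;*

*(iii) $P[S_n\ge0]\le(4/5)^n$ for every $n$.*

*Proof* Both $4^{S_n}$ and $S_n+3n/5$ are supermartingales. Optional stopping at bounded times, followed by a limit, gives (i) and (ii). For (iii), apply Markov's inequality to $E[2^{S_n}]\le(4/5)^n$. □

### A.2 Reading a Feature

**Lemma 2** *There is a procedure READ$(f)$ that makes $O(A)$ calls and returns $\mu(f)$ with probability at least $4/5$.*

*Proof* Put $u=\lceil6/\beta^2\rceil$. By Hoeffding's inequality, the majority of $u$ independent labels, each wrong with probability at most $\eta_0$, is wrong or tied with probability at most $e^{-u\beta^2/2}\le e^{-3}$.

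Under the pointwise bound, try up to $\lceil3/\epsilon_0\rceil$ uniformly random views. If all return $\alpha$, output 0. Otherwise call the first visible state $u$ more times and output the majority. A present feature is hidden in all the trials with probability at most $e^{-3}$. The total error is at most $2e^{-3}<1/5$.

Under the averaged bound, call uniformly random views until $u$ binary labels are collected, and output their majority. If $\lceil10u/\epsilon_0\rceil$ calls do not suffice, output 0. This output is always correct for a feature with no visible view. For any other feature, the binary labels in an unlimited run are independent, and each is wrong with probability at most $\eta_0$. For a present feature, collecting $u$ of them takes at most $u/\epsilon_0$ calls in expectation, so the limit is exceeded with probability at most $1/10$. The total error is at most $e^{-3}+1/10<1/5$. □

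### A.3 Testing a Placement and a Cell

**Lemma 3** *There is a procedure MATCH$(j)$ that uses $O(1/(c^2\tau_j))$ runs of READ. If $\rho_j\le(1-c)\tau_j$, it accepts with probability at least $4/5$. If $\rho_j>\tau_j$, it rejects with probability at least $4/5$.*

*Proof* Omit the index $j$, and put $\ell_0=\lceil\log_4(1/\tau)\rceil$. Draw $f\sim D_j$ and let $Z$ indicate that $\mu(f)\ne\theta(f)$, so $E[Z]=\rho$.

For $\ell\ge1$, define $X_\ell$ by a walk from 0 using fresh readings of this same feature $f$. Step up when a reading differs from $\theta(f)$, and down otherwise. Stop with $X_\ell=0$ on reaching $-\ell$, and with $X_\ell=1$ on reaching $\ell+\ell_0$. Put $X_0=0$. Lemma 1 and its mirror image give, for all $\ell\ge0$,

$$P[X_\ell\ne Z]\le(1-\rho)4^{-\ell-\ell_0}+\rho\,4^{-\ell}\le(\tau+\rho)4^{-\ell}.\tag{2}$$

They also show that $X_\ell$ uses at most $\frac53(\ell+\rho\ell_0)$ readings in expectation.

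Independently choose $L\ge1$ with $P[L=\ell]=2^{-\ell}$, and compute

$$Y=2^L(X_L-X_{L-1}).$$

By (2), $P[X_\ell\ne X_{\ell-1}]\le5(\tau+\rho)4^{-\ell}$. Hence

$$E[Y^2]=\sum_{\ell\ge1}2^\ell P[X_\ell\ne X_{\ell-1}]\le5(\tau+\rho),$$

$$E[Y]=\sum_{\ell\ge1}\bigl(E[X_\ell]-E[X_{\ell-1}]\bigr)=\rho.$$

Since $E[L]=2$, computing $Y$ takes at most $\frac53(3+2\rho\ell_0)$ readings in expectation. If $\rho\le\tau$, this is less than 9, because $\tau\ell_0\le\tau+\tau\log_4(1/\tau)<1$.

MATCH averages $n=\lceil400/(c^2\tau)\rceil$ independent copies of $Y$, drawing a new feature for each. It accepts if the average is at most $(1-c/2)\tau$. It stops and rejects if more than $90n$ readings would be needed. In particular, it can stop whenever $L>90n$, so all numbers involved have polynomial length.

Suppose $\rho\le(1-c)\tau$. By Chebyshev's inequality, the untruncated average exceeds the threshold with probability at most

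$$\frac{10\tau}{n(c\tau/2)^2}\le\frac1{10}.$$

By Markov's inequality, the reading limit is exceeded with probability at most $1/10$.

Suppose instead that $\rho>\tau$. The mean exceeds the threshold by at least $c\rho/2$, so the probability of acceptance is at most $10\rho/(n(c\rho/2)^2)\le1/10$. □

**Lemma 4** *There is a procedure CELL$(i)$ that makes $O(AH/c^2)$ calls and returns $b_i$ with probability at least $4/5$.*

*Proof* Take the placements $j\in J_i$ in turn. For each, run a walk from 0, stepping up when MATCH$(j)$ accepts and down when it rejects. Dismiss $j$ when its walk reaches $-2$. Charge $1/\tau_j$ for each run of MATCH$(j)$.

Return 0 if all placements are dismissed. Return 1 as soon as the next run would raise the total charge above $17H$. Lemmas 2 and 3 give the bound on calls.

If $b_i=0$, then every $\rho_j$ exceeds $\tau_j$. By Lemma 1(ii), the expected charge needed to dismiss all placements is at most $10H/3$. The procedure returns 1 with probability at most $10/51<1/5$.

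If $b_i=1$, Assumption 2 supplies a placement with $\rho_j\le(1-c)\tau_j$. By the mirror image of Lemma 1(i), it is dismissed with probability at most $1/16$. The procedure cannot return 0 unless this happens. □

### A.4 Surveying and Auditing the Target Map

**Lemma 5** *Suppose each cell $i$ has a test whose independent runs return $b_i$ with probability at least $4/5$. For every integer $m\ge1$, one can use at most $(m+1)|T|$ tests and $|T|$ samples from $D$ to produce a map $h$ such that*

$$E[\operatorname{err}(\bar h)]\le10(4/5)^m,\qquad P[h\ne b]\le5|T|(4/5)^m.$$

*In particular, $O(|T|\lambda)$ tests give the error and confidence guarantees of Theorem 1.*

*Proof* At all times, label each cell by the majority of its tests so far, breaking ties by 0. The algorithm has three steps.

1. *Survey.* Test every cell $m$ times.
2. *Audit.* For $t=1,\dots,|T|$, let $h^t$ be the current map and draw a fresh $x^t\sim D$. If $\overline{h^t}(x^t)=0$, choose the first $i$ with $x^t_i=1-h^t_i$ and test cell $i$ once more.
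3. *Output.* Return $h=h^\sigma$, where $\sigma$ is independent and uniform on $\{1,\dots,|T|\}$.

For the analysis, generate in advance an infinite sequence of test results for each cell. Let $U_i$ be the number of integers $n\ge m$ for which the majority of the first $n$ results for cell $i$ is wrong. By Lemma 1(iii),

$$E[U_i]\le\sum_{n\ge m}(4/5)^n=p,\qquad\text{where }p=5(4/5)^m.$$

If $U_i=0$, cell $i$ is labelled correctly throughout the audit. Therefore $P[h_i\ne b_i]\le p$ and $P[h\ne b]\le|T|p$.

*False acceptances.* Fix $x$ with $\bar b(x)=0$, and fix a cell with $x_i=1-b_i$. If $\bar h(x)=1$, then $h_i\ne b_i$, which has probability at most $p$. So the expected $D$-measure of the false acceptances is at most $p$.

*False rejections.* Call round $t$ *useful* if $\bar b(x^t)=1$ and $\overline{h^t}(x^t)=0$. The cell $i$ chosen in a useful round satisfies $b_i=x^t_i\ne h^t_i$. Its current number $n$ of tests is therefore one of the integers counted by $U_i$. The round increases this number, so the pair $(i,n)$ is never used again. Consequently there are at most $\sum_iU_i$ useful rounds.

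Since $x^t$ is independent of $h^t$,

$$\sum_{t=1}^{|T|}E\Bigl[D\bigl\{x:\bar b(x)=1,\ \overline{h^t}(x)=0\bigr\}\Bigr]=E[\text{number of useful rounds}]\le|T|p.$$

Dividing by $|T|$ shows that the expected measure of the false rejections of $h$ is at most $p$. Thus $E[\operatorname{err}(\bar h)]\le2p$.

Markov's inequality and the bound on $P[h\ne b]$ now give

$$P[\operatorname{err}(\bar h)>\epsilon]\le\min\{2p/\epsilon,\ |T|p\}\le10\min\{|T|,1/\epsilon\}(4/5)^m.$$

Take $m=\lceil5(\lambda+\log10)\rceil$, which is $O(\lambda)$ because $\lambda>\log2$. Since $\log(5/4)>1/5$, the right side is at most $\delta$. If $\epsilon\le1/|T|$, the same choice gives $|T|p\le\delta$. □

Applying Lemma 5 to CELL proves Theorem 1. The running-time claim follows from the descriptions of the procedures. □

## Appendix B: Proof of Theorem 2

### B.1 Constructing the Random Scene

Put

$$R=\min\{|T|,\lceil1/\epsilon\rceil-1\},\qquad B=\lfloor|T|/R\rfloor.$$

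Then $1/R>\epsilon$, $R\ge\frac12\min\{|T|,1/\epsilon\}$, and $RB\ge|T|/2$. Choose $R$ disjoint blocks of $B$ cells. Let $x^{(r)}$ equal 0 on block $r$ and $\alpha$ elsewhere, and let $D$ be uniform on these $R$ vectors. A function of error at most $\epsilon$ must be correct on all of them.

A *configuration* $\omega$ is drawn independently across blocks. A block is left empty with probability $1/2$. Otherwise exactly one of its placements is *planted*, with $j$ chosen with unconditional probability $1/(2BH\tau_j)$. Let $\pi$ be the law of $\omega$. Let $y(\omega)\in\{0,1\}^R$ indicate the empty blocks.

Given $\omega$, draw independent mismatch indicators $Z_f$ for $f\in F_j$, with mean

$$\rho_j^-=(1-3c/2)\tau_j\ \text{ if $j$ is planted},\qquad\rho_j^+=(1+c/2)\tau_j\ \text{ otherwise}.$$

Set $\mu(f)=\theta_j(f)\oplus Z_f$. This is well defined because the supports are disjoint. All other features are absent. We will use

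$$\tau_j/4\le\rho_j^-\le1/2,\qquad\rho_j^+\le5/8,\qquad\rho_j^+-\rho_j^-=2c\tau_j.\tag{3}$$

Put $\nu=3\epsilon_0/2$. Independently of $\omega$ and the $Z_f$, generate one of the following sensors.

- **(a)** Each state is visible independently with probability $\nu$. There is no noise. Put $\kappa=3\epsilon_0$.
- **(b)** Every state is visible and has noise rate $\eta_0$. Put $\kappa=8\beta^2$.
- **(c)** Visibility is as in (a). Independently at each state, $\eta(f,v)=1$ with probability $1/2-\beta$, and $\eta(f,v)=0$ otherwise. Put $\kappa=48\epsilon_0\beta^2$.

Under the pointwise bound, use (b) if $\beta\le1/2$ and $\beta^2\le\epsilon_0$, in which case $A\le2/\beta^2$. Otherwise use (a); then $\beta^{-2}\le2/\epsilon_0$, so $A\le3/\epsilon_0$. Under the averaged bound, use (c) if $\beta\le1/4$. Otherwise use (a); then $A\le16/\epsilon_0$. In every case,

$$\kappa\le48/A.\tag{4}$$

Call the outcome *valid* if Assumptions 1 and 3 hold and each $\rho_j$ differs from its mean given $\omega$ by less than $c\tau_j/2$. In a valid outcome, planted placements have $\rho_j<(1-c)\tau_j$ and all others have $\rho_j>\tau_j$. Hence Assumption 2 holds, and $\bar b(x^{(r)})=y_r(\omega)$ for all $r$.

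We bound the probability of an invalid outcome. Let $w_j=\max_fD_j(f)$. Given $\omega$, the sum $\rho_j=\sum_fD_j(f)Z_f$ has variance at most $\frac54w_j\tau_j$. By Bernstein's inequality and condition 2, it deviates by at least $c\tau_j/2$ with probability at most

$$2\exp\left(-\frac{c^2\tau_j}{11w_j}\right)\le2(\delta/M)^2.$$

In (a) and (c), Chernoff's bound shows that a feature has at most $\epsilon_0|V|$ visible views with probability at most $e^{-\epsilon_0|V|/12}$. In (c), given more visible views than this, Hoeffding's inequality shows that their average noise exceeds $\eta_0=1/2-\beta/2$ with probability at most $e^{-\epsilon_0\beta^2|V|/2}$. By condition 3, each of these bounds is at most $(\delta/|F|)^2$.

An outcome is therefore invalid with probability at most $4\delta^2\le\delta/2$. The distribution in Theorem 2 is this construction conditioned on validity.

Suppose an algorithm succeeds under that distribution with probability at least $1-\delta$, using $Q<\infty$ calls in expectation. Let its answer $\hat y$ be the values of its output on $x^{(1)},\dots,x^{(R)}$. Stop it, with an arbitrary answer, if it would exceed $2Q/\delta$ calls or compute forever without another call. Under the *unconditioned* construction, the stopped algorithm satisfies

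$$P[\hat y\ne y(\omega)]\le\delta+\frac\delta2+\frac\delta2=2\delta,\qquad E[\text{calls}]\le Q+\frac\delta2\cdot\frac{2Q}\delta=2Q.\tag{5}$$

The three error terms account for the original failure, truncation and invalidity. From now on we use the stopped algorithm and the unconditioned construction.

### B.2 Bounding the Information in One Placement

A transcript lists the states called, their answers, and $\hat y$. There are finitely many transcripts. Let $P_\omega$ be their law given $\omega$, with expectation $E_\omega$. Let $N_f$ count the calls to feature $f$, and put $N_j=\sum_{f\in F_j}N_f$. If $j$ lies in an empty block of $\omega$, write $\omega+j$ for the result of planting $j$.

**Lemma 6** *For every such pair $(\omega,j)$,*

$$\mathrm{KL}(P_\omega\,\|\,P_{\omega+j})\le\frac{2^{11}c^2\tau_j}{A}\,E_\omega[N_j].$$

*Proof* Given $\omega$, the random data attached to different features are independent. The probability of a transcript $z$ therefore factors as

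$$P_\omega(z)=\psi(z)\prod_fq_f(z).$$

Here $\psi(z)$ is the product of the probabilities of the algorithm's choices, and does not depend on $\omega$. The factor $q_f(z)$ is the probability that the listed calls to $f$ receive the listed answers.

For $f\in F_j$, let $P^f$ be the law obtained from $P_\omega$ by changing only the mean of $Z_f$, from $\rho_j^+$ to $\rho_j^-$. This changes only the factor $q_f$. Both means lie in $(0,1)$, so all these laws have the same support. Taking logarithms and expectations gives

$$\mathrm{KL}(P_\omega\,\|\,P_{\omega+j})=\sum_{f\in F_j}\mathrm{KL}(P_\omega\,\|\,P^f).\tag{6}$$

Fix $f\in F_j$. Let $P_0$ and $P_1$ be the laws of the transcript given $\omega$ and, respectively, $Z_f=0$ and $Z_f=1$. Write $E_0$ for expectation under $P_0$, and put

$$\Delta=\sum_z\frac{(P_0(z)-P_1(z))^2}{P_0(z)+P_1(z)},$$

omitting terms with zero denominator. The laws $P_\omega$ and $P^f$ are mixtures of $P_0$ and $P_1$, and $P^f\ge\rho_j^-(P_0+P_1)$. Bounding KL divergence by $\chi^2$ divergence and using (3),

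$$\mathrm{KL}(P_\omega\,\|\,P^f)\le\frac{(\rho_j^+-\rho_j^-)^2}{\rho_j^-}\,\Delta\le16c^2\tau_j\Delta.\tag{7}$$

We claim that

$$\Delta\le\kappa\,E_0[N_f].\tag{8}$$

For sensor (a), call an answer other than $\alpha$ at feature $f$ a *hit*. The laws $P_0$ and $P_1$ agree on transcripts with no hit, so $\Delta\le2P_0[\text{a hit occurs}]$. Before the first hit, each call to $f$ is a hit with conditional probability at most $\nu$. Thus $\Delta\le2\nu E_0[N_f]$, as claimed.

For sensors (b) and (c), use

$$\Delta\le2\sum_z\left(\sqrt{P_0(z)}-\sqrt{P_1(z)}\right)^2\le2\,\mathrm{KL}(P_0\,\|\,P_1)$$

and the chain rule. Calls to other features contribute nothing. Recall that $\log\frac{1+s}{1-s}\le4s$ for $0\le s\le1/2$. In (b), each call to $f$ contributes

$$\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2.$$

In (c), a repeated state contributes nothing, and a new state of $f$ contributes

$$2\nu\beta\log\frac{1+2\beta}{1-2\beta}\le24\epsilon_0\beta^2.$$

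This proves (8).

Finally, $E_0[N_f]\le E_\omega[N_f]/(1-\rho_j^+)\le\frac83E_\omega[N_f]$. Combine this with (4) and (6)–(8), noting that $16\cdot48\cdot\frac83=2^{11}$. □

### B.3 Comparing Neighbouring Scenes

Give each pair $(\omega,j)$, with $j$ in an empty block of $\omega$, the weight

$$W(\omega,j)=\frac2R\,\pi(\omega+j)=\frac{2\pi(\omega)}{RBH\tau_j}.$$

If $\omega$ has $e(\omega)$ empty blocks, then

$$\sum_jW(\omega,j)=\frac{2e(\omega)}R\,\pi(\omega)\le2\pi(\omega).$$

The weights sum to 1, since $e(\omega)$ has mean $R/2$. Let $G_\omega$ be the event $\hat y=y(\omega)$, and define

$$p=\sum_{\omega,j}W(\omega,j)P_\omega(G_\omega),\qquad p'=\sum_{\omega,j}W(\omega,j)P_{\omega+j}(G_\omega).$$

By (5), $p\ge1-4\delta\ge3/4$.

To bound $p'$, fix a configuration $\omega'$. The pairs with $\omega+j=\omega'$ arise by emptying different blocks of $\omega'$. Their events $G_\omega$ are therefore disjoint from one another and from $G_{\omega'}$. By (5),

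$$p'\le\frac2R\sum_{\omega'}\pi(\omega')\bigl(1-P_{\omega'}(G_{\omega'})\bigr)\le\frac{4\delta}R.$$

Now draw $(\omega,j)$ from $W$, and draw a transcript from either $P_\omega$ or $P_{\omega+j}$. The data-processing inequality, applied to the indicator of $G_\omega$ in these two experiments, gives

$$\sum_{\omega,j}W(\omega,j)\,\mathrm{KL}(P_\omega\,\|\,P_{\omega+j})\ge p\log\frac1{p'}-\log2\ge\frac34\log\frac R{4\delta}-\log2\ge\frac18\log\frac R\delta.$$

The last step uses $R/\delta\ge16$.

On the other hand, the tolerances in Lemma 6 cancel those in the weights. The supports are disjoint, so $\sum_jN_j$ is at most the total number of calls. By (5), the same sum of divergences is at most

$$\frac{2^{12}c^2}{RBHA}\sum_\omega\pi(\omega)\,E_\omega\Bigl[\sum_jN_j\Bigr]\le\frac{2^{13}c^2Q}{RBHA}\le\frac{2^{14}c^2Q}{|T|HA}.$$

Finally, $\log(R/\delta)\ge\lambda-\log2\ge3\lambda/4$, because $\lambda\ge\log16$. Hence $Q\ge2^{-18}AH|T|\lambda/c^2$. □

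## References

Aloimonos, J., Weiss, I., & Bandyopadhyay, A. (1988). Active vision. *International Journal of Computer Vision*, 1(4), 333–356.

Andreopoulos, A., & Tsotsos, J. K. (2013). A computational learning theory of active object recognition under uncertainty. *International Journal of Computer Vision*, 101, 95–142.

Awasthi, P., Blum, A., Haghtalab, N., & Mansour, Y. (2017). Efficient PAC learning from the crowd. In *Conference on Learning Theory*. arXiv:1703.07432.

Bajcsy, R. (1985). Active perception vs. passive perception. In *IEEE Workshop on Computer Vision: Representation and Control*.

Blais, E., & Brody, J. (2019). Optimal separation and strong direct sum for randomized query complexity. In *Computational Complexity Conference*. arXiv:1908.01020.

Feige, U., Raghavan, P., Peleg, D., & Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1001–1018.

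Gu, Y., Li, X., & Xu, Y. (2026). A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448.

Helmbold, D. P., & Warmuth, M. K. (1995). On weak learning. *Journal of Computer and System Sciences*, 50(3), 551–573.

Karasev, V., Chiuso, A., & Soatto, S. (2012). Controlled recognition bounds for visual learning and exploration. In *Advances in Neural Information Processing Systems 25*.

Kenyon, C., & King, V. (1994). On Boolean decision trees with faulty nodes. *Random Structures & Algorithms*, 5(3), 453–464.

Lee, J. C. H., & Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228.

Rhee, C.-H., & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 1026–1043.

Tsotsos, J. K. (1992). On the relative complexity of active vs. passive visual search. *International Journal of Computer Vision*, 7(2), 127–141.

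Zhu, B., Wang, Z., Ghaddar, N., Jiao, J., & Wang, L. (2023). Noisy computing of the OR and MAX functions. arXiv:2309.03986.
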